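\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Exact Cost of Selecting Controls]{The Exact Cost of Selecting Controls in Linear Models with Many Controls and Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Abstract. This note studies inference on a structural coefficient when there are $n$ observations and up to $p$ candidate controls and instruments. Chernozhukov, Hansen and Spindler (2015) obtain a normal limit when $o(\sqrt{n/\log^3p})$ variables matter. Later work determines optimal rates up to constants. We allow $o(n/\log p)$ variables to matter and impose no eigenvalue condition. We construct an estimator whose standardized error is asymptotically a standard normal variable plus a bias. Under homoscedasticity the bias is at most $(1+o(1))\,s\log(p/s)/\sqrt n$, where $s$ counts only the controls in the structural equation. When $\log s=o(\log p)$, no estimator improves on the constant one. This gives the exact asymptotic length of the shortest uniformly valid fixed-length confidence interval below, at and above the root-$n$ sparsity threshold. The estimator uses combinatorial optimization. Proofs are in the appendices.
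\end{quote}

\section{Model and Estimation Approach}

We observe i.i.d.\ data satisfying
\begin{align}
y_i&=\alpha_0d_i+x_i'\beta_0+\eps_i,\label{y}\\
d_i&=x_i'\gamma_0+z_i'\delta_0+u_i,\qquad z_i=\Pi x_i+\zeta_i.\label{d}
\end{align}
The target is the scalar $\alpha_0$. There are $p^x$ controls $x_i$ and $p^z$ instruments $z_i$, and we put $p=\max(p^x,p^z,n)$ and $w_i=(x_i',z_i')'$. The errors satisfy $\E[w_i\eps_i]=\E[w_iu_i]=0$ and $\E[x_i\zeta_i']=0$. Write the projections on the controls as $y_i=x_i'\theta_0+\rho_i^y$ and $d_i=x_i'\vartheta_0+\rho_i^d$. The ideal instrument is
\[
v_i=\zeta_i'\delta_0=x_i'\gamma_0+z_i'\delta_0-x_i'\vartheta_0,
\]
so that $\rho^d_i=v_i+u_i$ and $\rho^y_i=\alpha_0\rho^d_i+\eps_i$. Let $\Omega=\E[v_i^2\eps_i^2]$ and $V=\Omega/(\E v_i^2)^2$. With $\eta_0=(\theta_0',\vartheta_0',\gamma_0',\delta_0')'$, our sparsity assumption is
\begin{equation}\label{sparse}
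\|\beta_0\|_0\le s,\qquad \|\eta_0\|_0\le\bar s,\qquad 1\le s\le\bar s,\qquad \bar s\log p/n\to0.
\end{equation}
Since $\beta_0=\theta_0-\alpha_0\vartheta_0$, one can always take $s=\bar s$.

Proposition 1 of Chernozhukov, Hansen and Spindler \cite{CHS} gives $\sqrt n(\hat\alpha-\alpha_0)\rightsquigarrow N(0,V)$ and a $\chi^2(1)$ score statistic, uniformly, when $\bar s^2\log^3p/n\to0$. Cross-fitting removes a logarithm and replaces the square by a product of two sparsity indices \cite{DML}; see also \cite{GLT} for IV models with many endogenous regressors. In regression and treatment effect models, it is enough that one nuisance vector have sparsity $o(\sqrt n/\log p)$ \cite{JM14,JM18,BZ,BCNZ,LWW}. Optimal rates for general learners are given in \cite{GYCF,Gu}. In Gaussian regression with $s\le p^{\tau}$, $\tau<1/2$, the optimal rate is $n^{-1/2}+s\log p/n$ \cite{RSZZ,CG}. Faster rates are possible if the treatment residual is non-Gaussian and independent of the controls \cite{MSZ,JMS}, which we do not assume.

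The closest result to ours is that of Cai and Guo \cite{CG}. Their upper and lower bounds on the length of confidence intervals agree up to a constant that depends on the eigenvalues of the design. Once $s\log p$ is comparable to $\sqrt n$, that constant enters the critical value. Explicit bias-aware critical values with near-optimality guarantees are available for convex parameter sets \cite{Donoho,AK,AKK}, but sets of sparse vectors are not convex. To our knowledge the sharp constant under sparsity has not been found before, even when $d_i$ is exogenous.

We use the following condition, in which $K\ge2$ is fixed and $\|e\|_{\psi_2}=\inf\{t:\E\exp(e^2/t^2)\le2\}$.

\medskip
\noindent\textbf{Condition R.} \textit{(i) $\E[\eps_i\mid w_i]=0$, $\E[\exp(\eps_i^2/K^2)\mid w_i]\le2$ and $\|u_i\|_{\psi_2}\le K$. (ii) Every linear form $f$ in $w_i$ satisfies $\|f\|_{\psi_2}\le K(\E f^2)^{1/2}$. (iii) $|\alpha_0|\le K$, $\E d_i^2\le K$ and $\Omega\ge1/K$. (iv) $\E[\eps_i^2\mid w_i]\le1$ and $\E[v_i^2\mid x_i]\le1$.}
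\medskip

Part (ii) holds for centered Gaussian $w_i$ with any covariance matrix, including a singular one. No sparse or restricted eigenvalue condition is imposed, and $\Pi$ need not be sparse. Part (iv) fixes the units: given bounds $\sigma_\eps^2$ and $\sigma_v^2$ on the two conditional second moments, divide $y_i$ by $\sigma_\eps$ and $d_i$ by $\sigma_v$. These bounds are inputs to the procedure. We call the model homoscedastic when equality holds in both parts of (iv), so that $\Omega=V=1$ in these units. Relative to \cite{CHS}, we add the conditional mean restriction and sub-Gaussian tails.

An informal calculation motivates the estimator. Take independent controls and homoscedastic errors. Suppose a control has expected $t$-statistics $a$ and $b$ in the regressions of $y_i-\alpha_0d_i$ and of $z_i'\delta_0$ on the controls. Omitting it causes a bias of about $ab/n$. Selection equation by equation omits it when $\max(|a|,|b|)<\sqrt{2\log p}$, so the bias can reach $2\log p/n$; omissions of this kind are studied in \cite{WZ}. Now select using the \emph{sum} and the \emph{difference} of the two variables. Both fits omit the control only when $|a|+|b|<2\sqrt{\log p}$, and then $|ab|<\log p$.

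To obtain this gain for correlated controls, we use the optimal values of the two selection problems. For a vector $e$ and the matrix $X$ of controls, let
\begin{equation}\label{Q}
Q(e)=\min_{\|\beta\|_0\le k}\big\{\|e-X\beta\|^2+\lambda\|\beta\|_0\big\}.
\end{equation}
Given an instrument vector $h$, our moment function is
\begin{equation}\label{M}
\hat M(\alpha)=\frac{Q(y-\alpha d+h)-Q(y-\alpha d-h)}{4n}.
\end{equation}
With $\lambda=0$ and no cap $k$, this is the usual IV moment after partialling out $X$. The useful property of \eqref{Q} is that, when the cap does not bind, adding a combination of $s$ controls to $e$ changes $Q(e)$ by at most $\lambda s$, however collinear the controls are.

Fix $c>1$. Choose integers $k$ and $n_0$ with $\bar s=o(k)$, $k\log p=o(n_0)$ and $n_0=o(n)$, which is possible by \eqref{sparse}. Choose $\ell$ with $\log(p/s)\le\ell\le\log p$, and set $\lambda=4c^4\ell$. The choice $\ell=\log p$ does not require knowledge of $s$. We set aside a pilot sample of size $n_0$. This changes the sample size by a factor $1+o(1)$, so we keep writing $n$ for the size of the remaining main sample. Data vectors and the average $\En$ refer to the main sample, and $P_S$ is the projection on the columns of $X$ indexed by $S$.

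\begin{algorithm}
(1) In the pilot sample, regress $d_i$ on $(x_i,z_i)$, $y_i$ on $x_i$, and $d_i$ on $x_i$, each by least squares with at most $k$ nonzero coefficients. Call the results $(\hat\gamma,\hat\delta)$, $\hat\theta$ and $\hat\vartheta$. (2) In the main sample, form $\hat v_i=x_i'\hat\gamma+z_i'\hat\delta-x_i'\hat\vartheta$, $\hat\rho_i^y=y_i-x_i'\hat\theta$ and $\hat\rho^d_i=d_i-x_i'\hat\vartheta$. (3) Let $h$ be the Euclidean projection of $\hat v$ on the closed convex set
\[
\mathcal C=\Big\{g\in\mathbb R^n:\sum_{1\le|S|\le2k}\exp\Big(\frac{\|P_Sg\|^2}{2c}-c\ell|S|\Big)\le\exp(pe^{-\ell})\Big\},
\]
which contains the origin. (4) Let $\hat\alpha$ be any measurable zero of \eqref{M}, or $0$ if there is none. Put $\hat\Omega(\alpha)=\En[\hat v_i^2(\hat\rho^y_i-\alpha\hat\rho^d_i)^2]$ and $\hat V=\hat\Omega(\hat\alpha)/(\En\hat v_i^2)^2$.
\end{algorithm}

Recovering a covariance from the scales of a sum and a difference is the device of Gnanadesikan and Kettenring \cite{GK}. The penalty is just above the minimal penalty of Birg\'e and Massart \cite{BM} for noise of variance two. Step (3) is a form of balancing, as in \cite{JM14,AIW}. Our constraint also limits \emph{how many} sets of controls can be strongly correlated with $h$, and this is what preserves the constant.

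Let $\F$ be generated by the pilot sample and $w_1,\dots,w_n$. Fix $\xi\in(0,1/2)$, let $Z\sim N(0,1)$, and let $\cv(\kappa)$ be the $1-\xi$ quantile of $|Z+\kappa|$, as in \cite{Donoho,AK}.

\begin{proposition}\label{upper}
Let $\kappa_n=c^4s\ell/\sqrt{n\Omega}$. The following statements hold along every sequence of distributions satisfying \eqref{y}--\eqref{sparse} and Condition R, and hence uniformly.

(a) Both $\sqrt{n/V}(\hat\alpha-\alpha_0)$ and $\sqrt{n/\Omega}\,\hat M(\alpha_0)$ equal
\[
Z_n+B_n+o_P(1+\kappa_n),\qquad Z_n=\frac1{\sqrt{n\Omega}}\sum_{i=1}^nv_i\eps_i,\qquad|B_n|\le\kappa_n.
\]
Here $B_n$ is $\F$-measurable, and the conditional law of $Z_n$ given $\F$ converges in probability to $N(0,1)$. The ratios $\hat V/V$, $\hat\Omega(\hat\alpha)/\Omega$ and $\hat\Omega(\alpha_0)/\Omega$ converge in probability to one.

(b) The interval $\hat\alpha\pm\cv\big(c^5s\ell/\{n\hat\Omega(\hat\alpha)\}^{1/2}\big)(\hat V/n)^{1/2}$ has asymptotic coverage at least $1-\xi$.

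(c) If $s\ell=o(\sqrt n)$, then $\sqrt{n/\hat V}(\hat\alpha-\alpha_0)\rightsquigarrow N(0,1)$ and $n\hat M(\alpha_0)^2/\hat\Omega(\alpha_0)\rightsquigarrow\chi^2(1)$.
\end{proposition}

Part (c) recovers the conclusions of \cite{CHS}, with the same variance. Only $\beta_0$ has to be very sparse, and the first stage may involve $o(n/\log p)$ instruments and controls. Parts (a) and (b) continue to hold when the bias is comparable to the standard error or much larger. Since $c>1$ is arbitrary, the constant in the bias bound can be taken arbitrarily close to one, for every covariance matrix of the design.

\section{Least Favorable Example}

We now show that the constant cannot be lowered. Suppose that $p^x=p$ and $\bar s\ge2s+1$. Let $\mathcal P_n$ be the set of homoscedastic distributions satisfying \eqref{y}--\eqref{sparse} and Condition R. In this section $n$ is the total sample size.

Let the controls, $v_i$, $\eps_i$ and all instruments but the first be independent standard normal variables. For a set $J$ of $s$ controls, a sign $\sigma\in\{-1,1\}$ and $b\in(0,1)$, put $A_i=s^{-1/2}\sum_{j\in J}x_{ij}$ and
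\begin{equation}\label{example}
d_i=z_{i1}=\sqrt b\,A_i+v_i,\qquad y_i=\alpha_0d_i+\sigma(1+b)\sqrt b\,A_i+\eps_i .
\end{equation}
This distribution belongs to $\mathcal P_n$ if $|\alpha_0|\le K$. The regression of $y_i$ on $d_i$ alone has slope $\alpha_0+\sigma b$. The question is how large $b$ can be while the dependence on the controls remains undetectable. Define
\[
\varrho^*(\tau)=\sup_{0<q\le1}\Big\{\frac1{1+q}-\frac\tau q\Big\}
=\begin{cases}(1-\sqrt\tau)^2,&0\le\tau\le1/4,\\ 1/2-\tau,&1/4<\tau<1/2.\end{cases}
\]
This is the sparse detection boundary of Ingster \cite{Ingster}; see also \cite{DJ,ITV}.

\begin{proposition}\label{lower}
Suppose $\log s/\log p\to\tau<1/2$. Fix $0<\varrho<\varrho^*(\tau)$ and let $\underline\kappa_n=\varrho s\log p/\sqrt n$. For every sequence of estimators $\tilde\alpha$ and every sequence $t_n\ge\underline\kappa_n$,
\[
\inf_{P\in\mathcal P_n}P\big(\sqrt n|\tilde\alpha-\alpha_0|\le t_n\big)\le\P\big(|Z+\underline\kappa_n|\le t_n\big)+o(1).
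\]
The infimum may be restricted to the distributions \eqref{example}.
\end{proposition}

Let $R_n$ be the infimum of the numbers $r$ for which some estimator satisfies $P(|\tilde\alpha-\alpha_0|\le r)\ge1-\xi$ for all $P\in\mathcal P_n$. Thus $R_n$ is the smallest half-length of a uniformly valid fixed-length interval.

\begin{corollary}\label{exact}
If $\log s/\log p\to\tau<1/2$, then
\[
(1-o(1))\,\cv\Big(\frac{\varrho^*(\tau)s\log p}{\sqrt n}\Big)\le\sqrt n\,R_n\le(1+o(1))\,\cv\Big(\frac{s\log(p/s)}{\sqrt n}\Big).
\]
In particular, if $\log s=o(\log p)$, then in the original units
\[
R_n=(1+o(1))\sqrt{\frac Vn}\;\cv\Big(\frac{s\log p}{\sqrt n}\Big).
\]
\end{corollary}

When $p$ grows faster than every power of $n$, the last formula applies to every $s$ allowed by \eqref{sparse}. It gives the usual normal interval when $s\log p=o(\sqrt n)$, and half-length $(1+o(1))\sqrt V s\log p/n$ when $s\log p/\sqrt n\to\infty$. The example has independent Gaussian controls, Gaussian errors and one known relevant instrument. In this regime, collinearity, skewed errors and the search for up to $o(n/\log p)$ instruments therefore add nothing to the minimax length, to first order.

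\section{Conclusion}

Not knowing which $s$ of $p$ controls enter the structural equation costs a worst-case bias of $s\log p/\sqrt n$ standard errors in the homoscedastic model. The moment function \eqref{M} attains this bound without eigenvalue conditions, and no method does better when $\log s=o(\log p)$.

Two questions remain. When $s$ is a fixed power of $p$, the constants in Corollary \ref{exact} differ, and we give no lower bound for $\tau\ge1/2$. Also, Algorithm 1 searches over subsets, and we do not show that its constant can be attained in polynomial time.

\appendix

\section{Proof of Proposition \ref{upper}}

We write wp$\to1$ for ``with probability tending to one.'' Constants $C$ depend only on $K$ and $c$. Put $H=s\ell$. Then $\ell\ge\log(n/s)\to\infty$, so $H\to\infty$, and $H\le k\log p=o(n)$. Let $\mathcal V_S$ be the range of $P_S$.

We use Bernstein's inequality, the sub-Gaussian maximal inequality and standard net arguments \cite[Chapters 2 and 4]{Vershynin}. In particular, the unit sphere of a $j$-dimensional Euclidean space has an $\omega$-net with at most $(3/\omega)^j$ points. The maximum of a linear functional or a seminorm over the sphere is at most $(1-\omega)^{-1}$ times its maximum over the net.

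\begin{lemma}\label{design}
For every $\omega\in(0,1/2)$ there is a constant $R$ such that, wp$\to1$, the following hold for all $|S|\le2k$.

(a) Every linear form $f$ in the controls in $S$ has $|(\En f^2)^{1/2}-(\E f^2)^{1/2}|\le\omega(\E f^2)^{1/2}$.

(b) Every unit vector $a\in\mathcal V_S$ has $\sum_ia_i^21\{|a_i|>R/\sqrt n\}\le\omega^2$.

(c) $\|P_Sv\|^2+\|P_S\eps\|^2\le Ck\log p$.

Moreover, given the pilot sample, $\hat v_i-v_i$, $\hat\rho^y_i-\rho^y_i$ and $\hat\rho^d_i-\rho^d_i$ have $\psi_2$-norms that are $o_P(1)$.
\end{lemma}

\begin{proof}
Equip the linear forms supported on $S$ with the population $L^2$ norm. Almost surely, all forms of norm zero vanish on the sample, so we may ignore them. Nets of any fixed radius for all the unit spheres contain $\exp(O(k\log p))=e^{o(n)}$ points in total. Bernstein's inequality for $f^2$ and a union bound over $1/4$-nets give (a).

For (c), let $e$ be $v$ or $\eps$. Since $v_i$ is a linear form in $w_i$, we have $\|e_i\|_{\psi_2}\le K$ in both cases. By (a), $\|P_Se\|\le4\max_fn^{-1/2}\sum_ie_if(x_i)$, where $f$ ranges over a $1/2$-net. The summands are centered and sub-exponential, so Bernstein's inequality and a union bound give (c).

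For (b), fix a unit form $f$ and a set $I$ of at most $n/R^2$ observations. By Markov's inequality and Condition R(ii),
\[
\P\Big(\sum_{i\in I}f(x_i)^2>\omega^2n/16\Big)\le2^{n/R^2}\exp\{-\omega^2n/(16K^2)\}.
\]
There are at most $(eR^2)^{n/R^2}$ such sets. For large $R$, a union bound over these sets and the $1/2$-nets shows that, wp$\to1$, $\sum_{i\in I}f(x_i)^2\le\omega^2n/4$ for all $I$ and all unit $f$. By (a), $\sum_{i\in I}a_i^2\le\omega^2$ for all unit $a\in\mathcal V_S$. The set $\{i:|a_i|>R/\sqrt n\}$ has at most $n/R^2$ elements, which proves (b).

Since $k\log p=o(n_0)$, the proofs of (a) and (c) also apply in the pilot sample, with regressors $w_i$ and residual $u_i$, or regressors $x_i$ and residual $\rho_i^y$ or $\rho_i^d$. In each regression the true coefficient vector is feasible. The Euclidean error of the fitted values is therefore at most twice the largest norm of a projection of the residual on $2k$ regressors. By (a) and (c), the population $L^2$ error is $O_P(\sqrt{k\log p/n_0})$. Condition R(ii) gives the last claim.
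\end{proof}

The next lemma shows that $h$ and $\eps$ together obey the bound $2\ell|S|$ that one would expect for a single noise vector.

\begin{lemma}\label{noise}
We have $\|h-v\|=o_P(\sqrt n)$. Also, wp$\to1$, each of the vectors $r=h$ and $r=\pm\eps\pm h$ satisfies
\begin{equation}\label{joint}
\|P_Sr\|^2\le\lambda(|S|+s)/c\qquad\text{for all }|S|\le2k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event in Lemma \ref{design}(a)--(c), with $\omega$ to be chosen, and let $T=\sqrt{Ck\log p}=o(\sqrt n)$ be the bound from (c). A centered variable with variance at most one and bounded sub-exponential norm has log moment generating function at most $t^2/2+C|t|^3$ for $|t|\le1/C$. For a unit form $f$, this applies to $v_if(x_i)$, by Condition R(iv). Hence, uniformly in $0\le t\le T$,
\[
\log\E\exp\Big\{tn^{-1/2}\sum_iv_if(x_i)\Big\}\le(1+o(1))t^2/2 .
\]
On $\mathcal E$, $\|P_Sv\|$ is at most $(1-\omega)^{-2}$ times the maximum of $n^{-1/2}\sum_iv_if(x_i)$ over an $\omega$-net.

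Next let $a\in\mathcal V_S$ be a unit vector. Conditionally on $\F$, apply the same expansion to the $\eps_i$ with $|a_i|\le R/\sqrt n$, and the sub-Gaussian bound to the others. Whenever Lemma \ref{design}(b) holds,
\[
\log\E[\exp(ta'\eps)\mid\F]\le(1+o(1)+C\omega^2)t^2/2,\qquad0\le t\le T.
\]
Also, $\|P_S\eps\|$ is at most $(1-\omega)^{-1}$ times the maximum of $a'\eps$ over an $\omega$-net.

Choose $\omega$ small, depending on $K$ and $c$. Chernoff's bound and a union bound over the nets show that both $\P(\|P_Sv\|>t,\mathcal E)$ and $\P(\|P_S\eps\|>t,\mathcal E\mid\F)$ are at most $C^{|S|}\exp\{-t^2/(2\sqrt c)\}$ for $t\le T$. Both vanish for $t>T$. Since $\sqrt c<c$, integration gives, for $1\le|S|\le2k$,
\begin{equation}\label{mgf}
\E\big[e^{\|P_Sv\|^2/(2c)}1_{\mathcal E}\big]\le C^{|S|},\qquad
\E\big[e^{\|P_S\eps\|^2/(2c)}1_{\mathcal E}\mid\F\big]\le C^{|S|}.
\end{equation}

Put $\mu=pe^{-\ell}\in[1,s]$. By the first bound, the sum defining $\mathcal C$, evaluated at $v$ and multiplied by $1_{\mathcal E}$, has expectation at most
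\[
(1+Ce^{-c\ell})^p-1\le\exp(Ce^{-(c-1)\ell}\mu)-1=o(e^\mu).
\]
Thus $v\in\mathcal C$ wp$\to1$. Projection on a closed convex set is nonexpansive, so on this event $\|h-v\|\le\|\hat v-v\|=o_P(\sqrt n)$.

The vector $h$ is $\F$-measurable and belongs to $\mathcal C$. The second bound in \eqref{mgf} gives
\begin{multline*}
\E\Big[1_{\mathcal E}\sum_{1\le|S|\le2k}\exp\Big\{\frac{\|P_Sh\|^2+\|P_S\eps\|^2}{2c}-c^2\ell|S|\Big\}\,\Big|\,\F\Big]\\
\le e^\mu\max_{j\ge1}\big(Ce^{-(c^2-c)\ell}\big)^j=o(e^\mu).
\end{multline*}
So, wp$\to1$, every term of the sum is at most $e^s$. This means that
\[
\|P_Sh\|^2+\|P_S\eps\|^2\le2c^3\ell|S|+2cs\le\lambda(|S|+s)/(2c),
\]
which implies \eqref{joint}.
\end{proof}

The following lemma removes the need for symmetric errors. Its proof uses smooth maxima and Lindeberg's method, in the manner of \cite{Chatterjee,CCK}.

\begin{lemma}\label{sign}
Let $G(e)=\sup_\beta\{a_\beta'e+q_\beta\}$ be a finite, $\F$-measurable function of $e\in\mathbb R^n$. Suppose each $a_\beta$ lies in some $\mathcal V_S$ with $|S|\le Cs$ and satisfies $\|a_\beta\|^2\le CH$. Then both $G(\eps)$ and $G(-\eps)$ equal $\E[G(\eps)\mid\F]+o_P(H)$.
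\end{lemma}

\begin{proof}
Fix $\omega\in(0,1/2)$. We condition on $\F$ throughout and work on the event in Lemma \ref{design}(b). Constants $C$ do not depend on $\omega$.

Since $\ell\ge\log(p/s)$, there are at most $e^{CH}$ sets with $|S|\le Cs$, and $\E\max_S\|P_S\eps\|\le C\sqrt H$ over these sets. In each $\mathcal V_S$, take an $\omega\sqrt H$-net of the ball of radius $\sqrt{CH}$. Since $\ell\to\infty$, the nets have at most $e^{CH}$ points in total for large $n$. Replacing each $a_\beta$ by a nearest point of its net changes $G(\pm\eps)$ by at most $C\omega H$ in $L^1$.

Now set to zero the coordinates of each net point $a$ that exceed $R\|a\|/\sqrt n$ in absolute value. The removed parts are at most $e^{CH}$ vectors of norm at most $C\omega\sqrt H$. By the maximal inequality, this also costs at most $C\omega H$ in $L^1$. We are left with $\max_{a\in\mathcal A}(a'e+q_a)$, where
\[
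\log|\mathcal A|\le CH,\qquad\|a\|^2\le CH,\qquad\|a\|_\infty\le\nu:=R\sqrt{CH/n}\to0 .
\]
This maximum is within $C\omega H$ of $L(e)=\omega\log\sum_{a\in\mathcal A}\exp\{(a'e+q_a)/\omega\}$.

Let $\langle\cdot\rangle_e$ denote the average over $\mathcal A$ with weights proportional to the terms of this sum. Then
\[
|\partial_iL(e)|\le\langle|a_i|\rangle_e,\qquad|\partial_i^3L(e)|\le8\omega^{-2}\langle|a_i|^3\rangle_e .
\]
Changing $e_i$ by $t$ changes each normalized weight by a factor between $e^{-2\nu|t|/\omega}$ and $e^{2\nu|t|/\omega}$.

Let $e$ have coordinates $\sigma_i\eps_i$, where the $\sigma_i$ are independent signs, independent of $\eps$, equal to $1$ with probability $\pi\in[0,1]$. Write $e^{i,t}$ for $e$ with its $i$th coordinate replaced by $t$. Since $e_i$ is independent of $e^{i,0}$, for any $g\ge0$ on $\mathcal A$ and large $n$,
\begin{equation}\label{gibbs}
\E\langle g\rangle_e\ge\E\big[\exp(-2\nu|\eps_i|/\omega)\big]\,\E\langle g\rangle_{e^{i,0}}\ge\tfrac12\E\langle g\rangle_{e^{i,0}}.
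\end{equation}
The Efron--Stein inequality and \eqref{gibbs} give
\[
\mathrm{Var}\,L(e)\le\sum_i\E\{L(e)-L(e^{i,0})\}^2\le C\sum_i\E\langle a_i^2\rangle_{e^{i,0}}\le C\,\E\langle\|a\|^2\rangle_e\le CH .
\]
Next,
\[
\frac{d}{d\pi}\E L(e)=\sum_i\E\{L(e^{i,\eps_i})-L(e^{i,-\eps_i})\}.
\]
Expand each term around $e^{i,0}$. The linear term has mean zero and the quadratic terms cancel. By \eqref{gibbs}, the remainders sum in absolute value to at most
\[
C\omega^{-2}\sum_i\E\big[|\eps_i|^3\exp(2\nu|\eps_i|/\omega)\big]\,\E\langle|a_i|^3\rangle_{e^{i,0}}\le C\omega^{-2}\nu H .
\]
Integrating over $\pi$ gives $\E L(\eps)-\E L(-\eps)=o(H)$. Since $H\to\infty$, we conclude that $\E|G(\pm\eps)-\E G(\eps)|\le C\omega H+o(H)$. As $\omega$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
We work on the event \eqref{joint}. Put $a_\beta=X(\beta-\beta_0)$ and
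\[
\Psi(r)=\max_{\|\beta\|_0\le k}\{2r'a_\beta-\|a_\beta\|^2-\lambda\|\beta\|_0\}.
\]
Then $Q(X\beta_0+r)=\|r\|^2-\Psi(r)$. With $\Delta=\alpha-\alpha_0$, this gives
\begin{equation}\label{identity}
n\hat M(\alpha)=h'\eps-\Delta h'd-\tfrac14\{\Psi(\eps-\Delta d+h)-\Psi(\eps-\Delta d-h)\}.
\end{equation}
Let $\beta$ be a maximizer for $\Psi(r)$, and let $S$ be the union of the supports of $\beta$ and $\beta_0$. Comparison with $\beta_0$ shows that
\begin{equation}\label{basic}
-\lambda s\le\|P_Sr\|^2-\lambda\|\beta\|_0,\qquad\|a_\beta\|\le2\|P_Sr\|+\sqrt{\lambda s}.
\end{equation}

\emph{Step 1 (reflection).} Let $r$ be one of the four vectors $\pm\eps\pm h$. By \eqref{joint} and \eqref{basic}, $-s\le(\|\beta\|_0+2s)/c-\|\beta\|_0$. Hence every maximizer satisfies
\begin{equation}\label{local}
\|\beta\|_0\le\frac{c+2}{c-1}s,\qquad\|a_\beta\|^2\le CH.
\end{equation}
The reflected vector $2\beta_0-\beta$ has at most $\|\beta\|_0+s$ nonzero entries, so it is feasible for large $n$. It satisfies $a_{2\beta_0-\beta}=-a_\beta$, and therefore $\Psi(-r)\ge\Psi(r)-\lambda s$. Applying this to $r=\eps+h$ and $r=-\eps-h$ gives
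\begin{equation}\label{reflect}
|\Psi(\eps+h)-\Psi(-\eps-h)|\le\lambda s .
\end{equation}

\emph{Step 2 (the moment at $\alpha_0$).} Define $G_+(e)$ and $G_-(e)$ as $\Psi(e+h)$ and $\Psi(e-h)$, with the maximum restricted to the $\F$-measurable set \eqref{local}. By Step 1, the restriction has no effect at $e=\pm\eps$. Lemma \ref{sign} applies to both functions. It gives $\F$-measurable $g_+$ and $g_-$ with
\[
\Psi(\pm\eps+h)=g_++o_P(H),\qquad\Psi(\pm\eps-h)=g_-+o_P(H).
\]
By \eqref{reflect}, $|g_+-g_-|\le\lambda s+o_P(H)$. Define $B_n$ by truncating $(g_--g_+)/(4\sqrt{n\Omega})$ to $[-\kappa_n,\kappa_n]$, and note that $\kappa_n=\lambda s/(4\sqrt{n\Omega})$.

Given $\F$, the variable $(h-v)'\eps$ has mean zero and variance at most $\|h-v\|^2=o_P(n)$. Since $1/K\le\Omega\le1$, identity \eqref{identity} yields
\begin{equation}\label{null}
\sqrt{n/\Omega}\,\hat M(\alpha_0)=Z_n+B_n+o_P(1+\kappa_n).
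\end{equation}
Given $\F$, the terms $v_i\eps_i$ are independent and centered. Their variances sum to $n(\Omega+o_P(1))$, and their third absolute moments sum to $O_P(n)$. The Berry--Esseen theorem gives the conditional normal limit of $Z_n$.

\emph{Step 3 (the estimator).} We have $\|d\|=O_P(\sqrt n)$ and, by Lemma \ref{noise}, $h'd/n=\E[v_id_i]+o_P(1)$. Here $\E[v_id_i]=\E v_i^2\ge\Omega\ge1/K$. For any $r$ and $\tilde r$,
\begin{equation}\label{lip}
|\Psi(r)-\Psi(\tilde r)|\le2\max|(r-\tilde r)'a_\beta|,
\end{equation}
where the maximum is over a maximizer for $r$ and a maximizer for $\tilde r$. By \eqref{joint} and \eqref{basic}, the maximizers for $\eps-\Delta d\pm h$ satisfy, for every $\Delta\in\mathbb R$,
\[
\|a_\beta\|\le C\sqrt{k\lambda}+2|\Delta|\,\|d\|,\qquad|h'a_\beta|\le C\sqrt{k\lambda}\,\|a_\beta\|.
\]
Recall that $k\lambda=o(n)$. Applying \eqref{lip} to the two arguments in \eqref{identity} gives
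\[
\sup_{\Delta\in\mathbb R}\frac{|\hat M(\alpha_0+\Delta)+\Delta\,\E v_i^2|}{1+|\Delta|}=o_P(1).
\]
Since $\hat M$ is continuous, it has a zero wp$\to1$, and $\hat\Delta=\hat\alpha-\alpha_0=o_P(1)$. A second use of \eqref{lip} gives
\[
|\Psi(\eps-\hat\Delta d\pm h)-\Psi(\eps\pm h)|\le2|\hat\Delta|\,\|d\|\big(C\sqrt{k\lambda}+2|\hat\Delta|\,\|d\|\big)=|\hat\Delta|\,o_P(n).
\]
By \eqref{identity}, $0=\hat M(\alpha_0)-\hat\Delta(\E v_i^2+o_P(1))$. Together with \eqref{null}, this proves the expansion of $\hat\alpha$.

\emph{Step 4 (inference).} The last claim of Lemma \ref{design}, H\"older's inequality and Chebyshev's inequality show that $\En\hat v_i^2=\E v_i^2+o_P(1)$. They also show that the coefficients of the quadratic $\hat\Omega(\alpha)$ differ by $o_P(1)$ from the bounded coefficients of $\E[v_i^2(\rho_i^y-\alpha\rho^d_i)^2]$. The latter equals $\Omega$ at $\alpha_0$. This completes (a), and (c) follows at once.

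For (b), it suffices to consider subsequences along which $\kappa_n$ converges in $[0,\infty]$. If the limit is finite, the conditional coverage given $\F$ is at least $\inf_{|B|\le\kappa_n}\P(|Z+B|\le\cv(\kappa_n))-o_P(1)=1-\xi-o_P(1)$. If it is infinite, the studentized error is at most $(1+o_P(1))\kappa_n$. The critical value is at least $(c+o_P(1))\kappa_n$, because $\cv(\kappa)\ge\kappa$, so coverage tends to one.
\end{proof}

\section{Proofs of Proposition \ref{lower} and Corollary \ref{exact}}

\begin{proof}[Proof of Proposition \ref{lower}]
In \eqref{example}, take $b=\varrho s\log p/n\to0$ and write $\alpha_0=\bar\alpha-\sigma b$. Then
\[
y_i-\bar\alpha d_i=\sigma(\sqrt b\,A_i-bv_i)+\eps_i,
\]
which is uncorrelated with $d_i$. Hence the marginal law of $(d_i,y_i)$ is
\begin{equation}\label{marginal}
d_i\sim N(0,1+b),\qquad y_i\mid d_i\sim N(\bar\alpha d_i,1+b+b^2),
\end{equation}
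whatever $J$ and $\sigma$ are. Let $P^0_{\bar\alpha}$ be the law of the sample when \eqref{marginal} holds and the controls are independent of $Y=(d_i,y_i)_{i\le n}$.

Form $s$ disjoint groups $X_1,\dots,X_s$ of $N=\lfloor p/s\rfloor$ columns each. Let $J$ consist of one uniformly chosen index from each group, independently across groups, and let $\bar P_{\bar\alpha,\sigma}$ be the resulting mixture law of the sample. Unused controls and instruments are independent noise and can be ignored.

\emph{Step 1.} We show that the total variation distance between $\bar P_{\bar\alpha,\sigma}$ and $P^0_{\bar\alpha}$ tends to zero, uniformly in $(\bar\alpha,\sigma)$. The Kullback--Leibler divergence of the first law from the second is the mutual information $I(X;Y)$ under the mixture. Let $D_l$ collect the groups other than $X_l$ and their chosen indices. Since $D_l$ is independent of $X_l$, the chain rule gives
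\[
I(X;Y)=\sum_{l=1}^sI(X_l;Y\mid X_1,\dots,X_{l-1})\le\sum_{l=1}^sI(X_l;Y,D_l)=\sum_{l=1}^sI(X_l;Y\mid D_l).
\]
Given $D_l$, subtract the known contributions of the other groups from $(d_i,y_i-\alpha_0d_i)$ and rotate the resulting pair. One coordinate is independent noise. The other is $U_i=gx_{ij}+e_i$, where $j$ is the chosen index in group $l$, $e_i$ is independent standard normal, and
\[
g^2=\frac bs\{1+(1+b)^2\}=(2+o(1))\frac{\varrho\log p}n .
\]

Let $\Lambda_j$ be the conditional density of $U$ given that column $j$ is chosen and given its values, divided by the marginal density of $U$. Then $I(X_l;Y\mid D_l)=\E\log(N^{-1}\sum_j\Lambda_j)$. By symmetry, we may compute this expectation assuming that the first column of the group is chosen. Given $U$ and that column, each other $\Lambda_j$ has mean one. As in the channel resolvability bound of Hayashi \cite{Hayashi}, Jensen's inequality and $\log(1+t)\le t^q/q$ give, for $0<q\le1$,
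\[
I(X_l;Y\mid D_l)\le\E\log(1+\Lambda_1/N)\le q^{-1}N^{-q}\,\E\Lambda_1^q .
\]
Let $\phi^2=g^2/(1+g^2)$. The contribution of one observation to $\log\Lambda_1$ is distributed as $-\frac12\log(1-\phi^2)+\frac\phi2(W_1^2-W_2^2)$, with $W_1,W_2$ independent standard normal. Therefore
\[
\E\Lambda_1^q=(1-\phi^2)^{-nq/2}(1-q^2\phi^2)^{-n/2}=p^{q(1+q)\varrho+o(1)},
\]
and
\[
I(X;Y)\le q^{-1}p^{\tau-q(1-\tau)+q(1+q)\varrho+o(1)}.
\]
Since $\varrho<\varrho^*(\tau)$, some fixed $q\in(0,1]$ makes the limiting exponent negative. Pinsker's inequality completes this step.

\emph{Step 2.} Fix $M>0$. Draw $\bar\alpha\sim N(0,M/n)$, a uniform sign $\sigma$, and $J$ as above, all independently. Then $|\alpha_0|\le K$ with prior probability tending to one. The infimum in the proposition is thus at most the prior average of the coverage, plus $o(1)$. By Step 1, we may compute this average with the data drawn from $P^0_{\bar\alpha}$, at a further cost of $o(1)$.

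Under that law, the posterior of $\sqrt n\bar\alpha$ is normal with variance
\[
\varsigma_n^2=\Big\{\frac{\|d\|^2}{n(1+b+b^2)}+\frac1M\Big\}^{-1}\to_P\frac M{1+M},
\]
and $\sigma$ remains an independent uniform sign. Put $W=\sqrt n(\bar\alpha-\tilde\alpha)$, so that $\sqrt n(\alpha_0-\tilde\alpha)=W-\sigma\underline\kappa_n$. Because $t_n\ge\underline\kappa_n$,
\[
1\{|W-\underline\kappa_n|\le t_n\}+1\{|W+\underline\kappa_n|\le t_n\}=1\{|W|\le t_n-\underline\kappa_n\}+1\{|W|\le t_n+\underline\kappa_n\}.
\]
The posterior probabilities of both events on the right are largest when $W$ has posterior mean zero. So the posterior coverage is at most the probability that $|\varsigma_nZ+\underline\kappa_n|\le t_n$, with $\varsigma_n$ held fixed. This differs from $\P(|Z+\underline\kappa_n|\le t_n)$ by at most the total variation distance between $N(0,\varsigma_n^2)$ and $N(0,1)$. Let $n\to\infty$ and then $M\to\infty$.
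\end{proof}

\begin{proof}[Proof of Corollary \ref{exact}]
The function $\cv$ is $1$-Lipschitz and satisfies $\max\{\kappa,\cv(0)\}\le\cv(\kappa)\le\kappa+\cv(0)$. Hence
\begin{equation}\label{cv}
|\cv(a\kappa)/\cv(\kappa)-1|\le|a-1|\qquad\text{for all }a>0,\ \kappa\ge0 .
\end{equation}
For each $\omega\in(0,1)$, we also have
\begin{align*}
\inf_{\kappa\ge0}\P\big(|Z+\kappa|\le(1+\omega)\cv(\kappa)\big)&>1-\xi,\\
\sup_{\kappa\ge0}\P\big(|Z+\kappa|\le\max\{\kappa,(1-\omega)\cv(\kappa)\}\big)&<1-\xi .
\end{align*}
Indeed, both probabilities are continuous in $\kappa$, satisfy the strict inequality at each $\kappa$, and tend to $1$ and $1/2$ respectively as $\kappa\to\infty$.

The first inequality and Proposition \ref{upper}(a), with $\ell=\log(p/s)$, give $\sqrt nR_n\le(1+2\omega)\cv(c^4s\ell/\sqrt n)$ for large $n$. The second and Proposition \ref{lower} give $\sqrt nR_n\ge(1-\omega)\cv(\underline\kappa_n)$ for large $n$. Use \eqref{cv} and let $\omega\downarrow0$, $c\downarrow1$ and $\varrho\uparrow\varrho^*(\tau)$. If $\tau=0$, then $\varrho^*(0)=1$ and $\log(p/s)/\log p\to1$, so the two bounds agree. Returning to the original units multiplies $R_n$ by $\sigma_\eps/\sigma_v=\sqrt V$.
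\end{proof}

\end{document}
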